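\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Eq}{\mathbf{E}_{\mathrm q}}
\newcommand{\Ec}{\mathbf{E}_{\mathrm c}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fH}{\mathfrak{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tanc}{tanc}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

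\title{Complex parametric randomization and an exact finiteness criterion for
quadratic-exponential functionals with indefinite weights in Gaussian quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the exponential of an arbitrary real quadratic form of
finitely many canonical quantum variables has a finite mean in a Gaussian state.
The weighting matrix $\Pi$ may be indefinite, and both $\Pi$ and the commutation
matrix $\Theta$ may be singular. This quadratic-exponential functional (QEF) is
finite if and only if the spectrum of $2\Theta\Pi$ lies in the strip
$|\Re z|<\pi/2$ and one explicit matrix inequality holds. The same two conditions
make the QEF finite in every state whose moment-generating function is dominated by
the Gaussian one. The QEF is then a classical average of that function over a
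complex Gaussian parameter. For nonsingular $\Theta$, the strip condition alone is
equivalent to finiteness of the QEF in at least one sub-Gaussian state. For
zero-mean Gaussian states, the criterion extends to infinitely many variables and
centred quadratic forms with Hilbert--Schmidt weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

Exponential moments of an observable govern the tails of its distribution. When the
observable is a quadratic function of positions and momenta, they also serve as
costs in risk-sensitive control of linear quantum systems \cite{VPJ21}, a subject
which goes back to \cite{Jac} in the classical case and to \cite{Jam} in the
quantum one. Many natural quadratic observables are indefinite. Examples are angular
momenta, generators of squeezing, and energy differences between subsystems.

For a classical Gaussian vector $X$ with covariance matrix $P$, the sign of the
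weight plays no part: $\re^{X^\rT\Pi X}$ is integrable exactly when
$2\sqrt P\Pi\sqrt P\prec I$. For quantum variables with $[X,X^\rT]=2i\Theta$,
Vladimirov, Petersen and James \cite[Theorem~2]{VPJ18} computed the
quadratic-exponential functional (QEF) $\Eq\re^{X^\rT\Pi X}$ in a zero-mean Gaussian
state. They assumed $\Pi\succ0$, $\det\Theta\ne0$ and a spectral radius condition
which is not necessary for finiteness. Their method of parametric randomization was
later refined for Gaussian processes \cite{VPJ21} and for finitely many variables in
general states \cite[Theorems~4, 5]{V22}. These two papers, which are the closest to
ours, obtain a wider range of validity in terms of a matrix tangent. They still need
the quadratic form to be a sum of harmonic oscillator energies with positive
coefficients.

For indefinite forms in Gaussian states, the characteristic function is known from
H\"ormander's general Mehler formula \cite{Hor} and from the work of Senese,
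Robertson and Essler \cite{SRE}. Its analytic continuation suggests a determinant
expression for the QEF, and we claim no novelty for this expression. However, it can
be finite and positive when the QEF is infinite, so that its value does not reveal
whether it is valid. Related work treats domains and boundedness of exponentials of
quadratic operators on Fock spaces \cite{AV}, and exponential moments of the number
operator for infinitely many squeezed modes \cite{CRT}.

Our main result, Theorem~\ref{th:main}, decides finiteness for every real symmetric
$\Pi$, every $\Theta$, and every Gaussian state, with any mean and quantum covariance
matrix $P+i\Theta$. With $\tanc z:=(\tan z)/z$, the QEF is finite if and only if
\[
 \max_{\lambda\in\spec(2\Theta\Pi)}|\Re\lambda|<\frac\pi2
 \qquad\text{and}\qquad
 2\sqrt P\,\Pi\tanc(2\Theta\Pi)\sqrt P\prec I .
\]
The first condition holds automatically in the classical and semi-definite cases.
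The two conditions are also sufficient in every state whose moment-generating
function (MGF) is dominated by the Gaussian one, and in such states they yield an
extension of the randomized representation of \cite{V22} to indefinite weights. For
nonsingular $\Theta$, Theorem~\ref{th:strip} identifies the first condition as an
uncertainty principle: it fails exactly when the QEF is infinite in all
sub-Gaussian states.

The idea of randomizing the argument of the MGF is due to \cite{VPJ18}. Here the
random argument is complex. The main difficulty is that, for indefinite $\Pi$, the
left-hand side of the matrix inequality is not monotone under the scaling
$\Pi\mapsto t\Pi$. We show that the two conditions nevertheless propagate from $t=1$
to all $t\in[0,1]$. The proof combines a L\"owner integral representation with a
continuity argument for inertia, in the spirit of Ando's work on operator monotone
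functions in indefinite inner product spaces \cite{Ando}.

Section~\ref{sec:set} fixes the variables, states and weights.
Section~\ref{sec:adm} proves the propagation property, and Section~\ref{sec:rand}
develops the complex randomization. These are combined in Section~\ref{sec:main} to
give the main theorem. Section~\ref{sec:strip} examines the strip condition,
Section~\ref{sec:inf} passes to infinitely many variables, and
Section~\ref{sec:conc} concludes. Three auxiliary lemmas are proved in
Appendices~\ref{app:tan}--\ref{app:lan}.

\section{Quantum variables, sub-Gaussian states and admissible weights}\label{sec:set}

Let $X:=(X_k)_{1\le k\le n}$ be a vector of self-adjoint operators on a separable
Hilbert space $\fH$ whose Weyl operators $\cW_u:=\re^{iu^\rT X}$ are strongly
continuous in $u$ and obey the canonical commutation relations (CCRs)
\begin{equation}\label{CCR}
 \cW_u\cW_v=\re^{iv^\rT\Theta u}\cW_{u+v},\qquad u,v\in\mR^n .
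\end{equation}
The real antisymmetric matrix $\Theta$ is allowed to be singular. A vector
$\psi\in\fH$ is called smooth if $u\mapsto\cW_u\psi$ is infinitely differentiable.
For a real symmetric matrix $\Pi$, the operator $X^\rT\Pi X$ is essentially
self-adjoint on the smooth vectors. This standard fact follows, for example, from
Nelson's commutator theorem \cite[Theorem~X.37]{RS} with the comparison operator
$1+X^\rT X$. We denote the closure by $Q$. Given a density operator $\rho$, with
$\Eq(\cdot):=\Tr(\rho\,\cdot)$, let $D$ be the spectral distribution of $Q$ in this
state. The QEF is
\[
 \Xi:=\Xi(1),\qquad
 \Xi(t):=\Eq\re^{tQ}=\int_\mR\re^{tx}D(\rd x)\in(0,+\infty].
\]
Since $\re^{tx}\le1+\re^x$ for $0\le t\le1$,
\begin{equation}\label{mono}
 \Xi(t)\le1+\Xi,\qquad 0\le t\le1 .
\end{equation}

Throughout, $P$ is a real symmetric matrix with $P+i\Theta\succcurlyeq0$. Let
$\cS(P)$ be the set of states whose MGF satisfies, for every $\delta>0$ and some
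constant $C_\delta$,
\begin{equation}\label{sub}
 \Psi(u):=\Eq\re^{u^\rT X}\le C_\delta\,\re^{\frac12u^\rT Pu+\delta|u|^2},
 \qquad u\in\mR^n .
\end{equation}
A state is \emph{sub-Gaussian} if it belongs to $\cS(P)$ for some $P$. A Gaussian
state with mean $\mu$ and quantum covariance matrix $P+i\Theta$ has
$\Psi(u)=\re^{\mu^\rT u+\frac12u^\rT Pu}$ and belongs to $\cS(P)$. If $P$ corresponds
to the vacuum, then $\cS(P)$ also contains all finite superpositions and finite
mixtures of number states and coherent states.

The tangent maps the strip $\Sigma:=\{z\in\mC:|\Re z|<\pi/2\}$ conformally onto
\begin{equation}\label{slit}
 \tan\Sigma=\mC\setminus\{iy:\ y\in\mR,\ |y|\ge1\}.
\end{equation}
We use the functions $\tanc z$ and $\sinc z:=(\sin z)/z$, both equal to $1$ at $z=0$,
and define
\[
 A:=2\Theta\Pi,\qquad K(t):=2t\Pi\tanc(tA),\qquad K:=K(1),
\]
where $K(t)$ is considered for real $t$ with $\spec(tA)\subset\Sigma$. Because
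$\Pi A=-A^\rT\Pi$, the matrix $\Pi f(A)$ is symmetric for even $f$ and antisymmetric
for odd $f$. In particular, $K(t)$ is real and symmetric. It satisfies
\begin{equation}\label{Kid}
 \Theta K(t)=\tan(tA),\qquad K(t)A=2\Pi\tan(tA),
\end{equation}
and therefore solves the Riccati equation
\begin{equation}\label{Ric}
 \dot K(t)=2\Pi\big(I+\tan^2(tA)\big)=2\big(\Pi+K(t)\Theta\Pi\Theta K(t)\big),
 \qquad K(0)=0 .
\end{equation}
We call the weight $\Pi$ \emph{admissible} for $(P,\Theta)$ if
\begin{align}
 \spec A&\subset\Sigma, \label{strip}\\
 \sqrt P K\sqrt P&\prec I. \label{ineq}
\end{align}
Replacing $\Pi$ by $t\Pi$ replaces $A$ and $K$ by $tA$ and $K(t)$.

\section{Propagation of admissibility along rays}\label{sec:adm}

We first remove $P$ from the problem. Since $-P\preccurlyeq i\Theta\preccurlyeq P$,
there is a real antisymmetric matrix $\Theta_0$ with $\|\Theta_0\|\le1$ and
$\Theta=\sqrt P\Theta_0\sqrt P$. Put $\Pi_0:=\sqrt P\Pi\sqrt P$ and
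$A_0:=2\Theta_0\Pi_0$. The matrices $A$ and $A_0$ are the products of $\sqrt P$ and
$2\Theta_0\sqrt P\Pi$ in the two possible orders. Hence they have the same spectrum,
and $A\sqrt P=\sqrt PA_0$. It follows that
\[
 \sqrt PK(t)\sqrt P=2t\Pi_0\tanc(tA_0),
\]
so that $t\Pi$ is admissible for $(P,\Theta)$ if and only if $t\Pi_0$ is admissible
for $(I,\Theta_0)$.

Accordingly, the proofs in this section assume $P=I$ and $\|\Theta\|\le1$. For use in
Section~\ref{sec:inf}, they are written so as to apply also when $\Theta$ is an
antisymmetric contraction and $\Pi$ is a compact symmetric operator on a real Hilbert
space, both extended to its complexification. In that case, $H\succ0$ means that
$H\succcurlyeq\epsilon I$ for some $\epsilon>0$.

\begin{lemma}\label{lem:star}
Let $P=I$, and let $\Pi$ be admissible. Then $r\Pi$ is admissible for all $0<r<1$.
Moreover, every nonzero eigenvalue $\lambda$ of $A$ satisfies
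\begin{equation}\label{bar}
 \frac1\pi\int_{-1}^1\frac{\sqrt{1-s^2}}{|\cot\lambda+is|}\,\rd s
 \le1+\|I-K(1/2)\| .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{slit}), (\ref{Kid}) and (\ref{strip}), the operator
$I+is\Theta K=I+is\tan A$ is invertible for $-1\le s\le1$. For $|s|<1$, put
\[
 M_s:=K(I+is\Theta K)^{-1},\qquad G_s:=(I+is\Theta)^{-1}\succ0,\qquad N_s:=G_s-M_s .
\]
These operators are Hermitian, since $i\Theta$ and $K$ are Hermitian and
$K(I+is\Theta K)^{-1}=(I+isK\Theta)^{-1}K$. The key identity is
\[
 N_s=G_s\big(I+is\Theta K-(I+is\Theta)K\big)(I+is\Theta K)^{-1}
    =G_s(I-K)(I+is\Theta K)^{-1}.
\]
By (\ref{ineq}), it shows that $N_s$ is invertible. Thus $\min\spec N_s$ is a
continuous function of $s\in(-1,1)$ without zeros. As $N_0=I-K\succ0$, we conclude
that $N_s\succ0$ for all $|s|<1$.

Let $m_r$ be the positive even function from Lemma~\ref{lem:tan} of
Appendix~\ref{app:tan}. Evaluating (\ref{tanrep}) at $A$ by the holomorphic functional
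calculus and multiplying on the left by $2\Pi$ gives
$K(r)=\int_{-1}^1M_sm_r(s)\rd s$. Also, $\|G_s\|\le2/(1-s^2)$ and
$\Theta^2\succcurlyeq-I$. Hence, by the evenness of $m_r$ and (\ref{mass}),
\begin{equation}\label{Gint}
 \int_{-1}^1G_sm_r(s)\rd s=\int_{-1}^1(I+s^2\Theta^2)^{-1}m_r(s)\rd s\preccurlyeq I,
\end{equation}
where the integrals converge in norm. Consequently,
\begin{equation}\label{Nint}
 I-K(r)\succcurlyeq\int_{-1}^1N_sm_r(s)\rd s\succ0 .
\end{equation}
Since $r\Sigma\subset\Sigma$, the weight $r\Pi$ is admissible.

Now let $Av=\lambda v$ with $|v|=1$ and $\lambda\ne0$. The vector $w:=\Theta^*v$
satisfies $|w|\le1$ and
\[
 \langle w,M_sv\rangle=\langle v,\Theta M_sv\rangle
 =\frac{\tan\lambda}{1+is\tan\lambda}=\frac1{\cot\lambda+is}.
\]
For a family of operators $H_s\succcurlyeq0$, two applications of the Cauchy--Schwarz
inequality give
\[
 \int_{-1}^1|\langle w,H_sv\rangle|m_r(s)\rd s
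 \le\Big\|\int_{-1}^1H_sm_r(s)\rd s\Big\| .
\]
Apply this to both terms of $M_s=G_s-N_s$ with $r=1/2$, for which
$m_{1/2}(s)=\frac1\pi\sqrt{1-s^2}$. Then (\ref{Gint}) and (\ref{Nint}) yield
(\ref{bar}).
\end{proof}

The next theorem says that admissibility is lost at most once along a ray, and that
the matrix inequality always fails strictly before the strip condition does.

\begin{theorem}\label{th:ray}
For every real symmetric $\Pi$, there is $\tau\in(0,+\infty]$ such that, for $t\ge0$,
the weight $t\Pi$ is admissible if and only if $t<\tau$. If $\tau<+\infty$, then
$\spec(\tau A)\subset\Sigma$, and the largest eigenvalue of $\sqrt PK(\tau)\sqrt P$
equals $1$.
\end{theorem}

\begin{proof}
Let $P=I$. The set of $t\ge0$ for which $t\Pi$ is admissible contains $0$ and is open
in $[0,+\infty)$. By Lemma~\ref{lem:star}, it has the form $[0,\tau)$.

Suppose $\tau<+\infty$. The spectrum of $\tau A$ lies in the closure of $\Sigma$. If
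it meets the boundary, then the compact operator $A$ has an eigenvalue $\lambda$ with
$\tau\lambda=\pm\frac\pi2+iy$, $y\in\mR$, so that $\cot(\tau\lambda)=-i\tanh y$. Apply
(\ref{bar}) to $t\Pi$ and let $t\uparrow\tau$. Fatou's lemma gives
\[
 \frac1\pi\int_{-1}^1\frac{\sqrt{1-s^2}}{|s-\tanh y|}\,\rd s\le1+\|I-K(\tau/2)\|<+\infty,
\]
which is false because $|\tanh y|<1$. Hence $\spec(\tau A)\subset\Sigma$, and
$K(\tau)\preccurlyeq I$ by continuity. Since $\tau\Pi$ is not admissible, $1$ belongs
to the spectrum of the compact operator $K(\tau)$ and is its largest eigenvalue.
\end{proof}

Applying the theorem to $\Pi$ and $-\Pi$, we see that
\[
 \cT:=\{t\in\mR:\ t\Pi\text{ is admissible}\}
\]
is an open interval containing $0$, with right endpoint $\tau$.

\section{Randomization with a complex Gaussian parameter}\label{sec:rand}

Let $\fF$ be the space of entire functions $f$ on $\mC^n$ such that, for every
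$\delta>0$ and some $C_\delta$,
\[
 |f(u+iv)|\le C_\delta\,\re^{\frac12u^\rT Pu+\delta(|u|^2+|v|^2)},\qquad u,v\in\mR^n .
\]
This space is invariant under multiplication by the coordinates $z_k$ and, by
Cauchy's estimates on unit discs, under the partial derivatives $\partial_k$. It is
therefore invariant under the operator
\begin{equation}\label{cL}
 \cL:=(\partial-i\Theta z)^\rT\Pi(\partial-i\Theta z)
     =\partial^\rT\Pi\partial+iz^\rT A\partial+z^\rT\Theta\Pi\Theta z ,
\end{equation}
where the second form uses $\Tr(\Pi\Theta)=0$.

Let $B$ be a real symmetric matrix with $\sqrt PB\sqrt P\prec I$. By a
\emph{splitting} of $B$ we mean a pair of real symmetric matrices $U,V$ such that
\[
 B=U-V,\qquad U,V\succcurlyeq0,\qquad \sqrt PU\sqrt P\prec I .
\]
Splittings exist. Indeed, by continuity, $B\prec U_\epsilon:=(P+\epsilon I)^{-1}$ for
all small $\epsilon>0$, and $(U_\epsilon,U_\epsilon-B)$ is then a splitting. Given a
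splitting, let $\xi$ and $\eta$ be independent classical zero-mean Gaussian vectors
with covariance matrices $U$ and $V$. With $\Ec$ denoting the classical expectation,
put
\begin{equation}\label{avg}
 \langle f\rangle_B:=\Ec f(\omega),\qquad\omega:=\xi+i\eta,\qquad f\in\fF .
\end{equation}
The expectation converges absolutely because the eigenvalues of $PU$ are less than
$1$.

\begin{lemma}\label{lem:avg}
The average (\ref{avg}) does not depend on the splitting. Furthermore,
$\langle f\rangle_0=f(0)$ and
\begin{equation}\label{parts}
 \langle zf\rangle_B=B\langle\partial f\rangle_B,\qquad f\in\fF .
\end{equation}
\end{lemma}

\begin{proof}
Given a splitting, we have $U\prec U_\epsilon$ for all small $\epsilon>0$. Let $\zeta$
be independent of $\omega$, with independent zero-mean Gaussian real and imaginary
parts, each of covariance $U_\epsilon-U$. Then $\omega+\zeta$ corresponds to the
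splitting $(U_\epsilon,U_\epsilon-B)$, and $\re^{i\phi}\zeta$ has the law of $\zeta$
for all real $\phi$. By Fubini's theorem and the mean value property,
\[
 \Ec f(\omega+\zeta)=\Ec\frac1{2\pi}\int_0^{2\pi}f(\omega+\re^{i\phi}\zeta)\rd\phi
 =\Ec f(\omega).
\]
Any two splittings can be compared in this way using the same $\epsilon$. For $B=0$,
take $U=V=0$. Finally, Gaussian integration by parts gives
$\Ec(\xi f(\omega))=U\Ec\partial f(\omega)$ and
$\Ec(i\eta f(\omega))=-V\Ec\partial f(\omega)$, whose sum is (\ref{parts}).
\end{proof}

For $t\in\cT$, the real number $\det\cos(tA)$ is nonzero, and hence positive by
continuity. We can therefore define
\[
 F_t(f):=\frac{\langle f\rangle_{K(t)}}{\sqrt{\det\cos(tA)}},\qquad t\in\cT,\quad f\in\fF .
\]

\begin{lemma}\label{lem:evol}
For every $f\in\fF$, the function $t\mapsto F_t(f)$ is real analytic on $\cT$, and
\begin{equation}\label{evol}
 \frac{\rd}{\rd t}F_t(f)=F_t(\cL f),\qquad F_0(f)=f(0).
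\end{equation}
\end{lemma}

\begin{proof}
Fix $t_0\in\cT$ and $\epsilon>0$ with $K(t_0)\prec U_\epsilon$, and put
$V(t):=U_\epsilon-K(t)$. Writing $\gamma_U$ for the zero-mean Gaussian density with
covariance matrix $U$, we have, for $t$ near $t_0$,
\[
 \langle f\rangle_{K(t)}=\int_{\mR^{2n}}\gamma_{U_\epsilon}(u)\gamma_{V(t)}(v)f(u+iv)\,\rd u\,\rd v .
\]
In a complex neighbourhood of $t_0$, the function $\gamma_{V(t)}(v)$ is holomorphic in
$t$ and bounded in modulus by $C\re^{-|v|^2/C}$ for some $C>0$. The rest of the
integrand is $O\big(\re^{-\epsilon|u|^2/2+\delta(|u|^2+|v|^2)}\big)$ for every
$\delta>0$. This proves analyticity and justifies differentiation under the integral
and integration by parts. Since
$\partial_t\gamma_{V(t)}=-\frac12\partial_v^\rT\dot K(t)\partial_v\gamma_{V(t)}$ and
$\partial_vf(u+iv)=i(\partial f)(u+iv)$, we obtain
\begin{equation}\label{heat}
 \frac{\rd}{\rd t}F_t(f)
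 =\tfrac12F_t\big(\partial^\rT\dot K(t)\partial f\big)
 +\tfrac12\Tr\big(A\tan(tA)\big)F_t(f).
\end{equation}
On the other hand, applying (\ref{parts}) once and twice, respectively, gives
\begin{align*}
 F_t(z^\rT A\partial f)&=F_t\big(\partial^\rT K(t)A\partial f\big)=0,\\
 F_t(z^\rT\Theta\Pi\Theta z\,f)
 &=F_t\big(\partial^\rT K(t)\Theta\Pi\Theta K(t)\partial f\big)
  +\Tr\big(\Theta\Pi\Theta K(t)\big)F_t(f).
\end{align*}
The first expression vanishes because $K(t)A=2\Pi\tan(tA)$ is antisymmetric. In the
second, $\Theta\Pi\Theta K(t)=\frac12A\tan(tA)$ by (\ref{Kid}). In view of (\ref{Ric})
and (\ref{cL}), the right-hand side of (\ref{heat}) therefore equals $F_t(\cL f)$. The
initial value comes from Lemma~\ref{lem:avg}.
\end{proof}

\section{Finiteness and computation of the quadratic-exponential functional}\label{sec:main}

The operator $\cL$ describes multiplication by $Q$ at the level of MGFs. More
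precisely, Lemma~\ref{lem:mgf} of Appendix~\ref{app:mgf} shows that the MGF of a state
in $\cS(P)$ belongs to $\fF$ and that $\Eq Q^k=(\cL^k\Psi)(0)$. This links the two
preceding sections with the QEF.

\begin{theorem}\label{th:main}
Let $X$ satisfy the CCRs (\ref{CCR}) with any real antisymmetric matrix $\Theta$, let
$P+i\Theta\succcurlyeq0$, and let $\Pi$ be any real symmetric matrix.
\begin{enumerate}
\item[(a)] If (\ref{strip}) and (\ref{ineq}) hold, then the QEF is finite in every
state $\rho\in\cS(P)$, and
\begin{equation}\label{rand}
 \Xi=\frac{\Ec\Psi(\xi+i\eta)}{\sqrt{\det\cos A}},
\end{equation}
where $\xi,\eta$ are the classical Gaussian vectors associated with any splitting of
$K$.
\item[(b)] In a Gaussian state with mean $\mu\in\mR^n$ and quantum covariance matrix
$P+i\Theta$, the QEF is finite if and only if (\ref{strip}) and (\ref{ineq}) hold. In
that case,
\begin{equation}\label{gauss}
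 \Xi=\frac{\exp\big(\frac12\mu^\rT K(I-PK)^{-1}\mu\big)}
          {\sqrt{\det(\cos A-2P\Pi\sinc A)}} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{th:ray}, the interval $\cT$ contains $[0,1]$. By
Lemmas~\ref{lem:evol} and \ref{lem:mgf}, the function $t\mapsto F_t(\Psi)$ is real
analytic on $\cT$, and its $k$th derivative at $0$ is $(\cL^k\Psi)(0)=\Eq Q^k$.
Lemma~\ref{lem:lan} of Appendix~\ref{app:lan} then gives $\Xi(t)=F_t(\Psi)<+\infty$
for all $t\in\cT$. At $t=1$, this is (\ref{rand}).

(b) Suppose that $\Pi$ is admissible. Let $\chi$ be a classical Gaussian vector with
mean $\mu$ and covariance matrix $P$, independent of $\omega=\xi+i\eta$. Then
$\Psi(z)=\Ec\re^{z^\rT\chi}$, and $\Ec|\re^{\omega^\rT\chi}|=\Ec\Psi(\xi)<+\infty$.
Averaging first over $\omega$ gives
\[
 \Ec\Psi(\omega)=\Ec\re^{\frac12\chi^\rT K\chi}
 =\frac{\exp\big(\frac12\mu^\rT K(I-PK)^{-1}\mu\big)}{\sqrt{\det(I-PK)}} .
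\]
Together with (\ref{rand}) and $(I-PK)\cos A=\cos A-2P\Pi\sinc A$, this proves
(\ref{gauss}). Note also that, for admissible weights,
\begin{equation}\label{lower}
 K(I-PK)^{-1}=K+K\sqrt P\big(I-\sqrt PK\sqrt P\big)^{-1}\sqrt PK\succcurlyeq K .
\end{equation}

Now suppose that $\Pi$ is not admissible, so that $\tau\le1$ in Theorem~\ref{th:ray}.
For $0<t<\tau$, the relations (\ref{gauss}) and (\ref{lower}) apply to $t\Pi$ and give
\[
 \Xi(t)\ge\frac{\exp\big(\frac12\mu^\rT K(t)\mu\big)}{\sqrt{\det\cos(tA)\,\det(I-PK(t))}} .
\]
By Theorem~\ref{th:ray}, as $t\uparrow\tau$, the matrix $K(t)$ has a finite limit and
$\det(I-PK(t))\to0$. Hence $\Xi(t)\to+\infty$, and $\Xi=+\infty$ by (\ref{mono}).
\end{proof}

Thus a Gaussian state is a worst case for finiteness: if the QEF is finite in it, then
it is finite throughout the corresponding class $\cS(P)$. Linear terms in $Q$ are
covered by appending the identity operator to $X$, which borders $P$ and $\Theta$ with
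zeros. By the reduction in Section~\ref{sec:adm}, they do not affect admissibility.

If $\Pi\succcurlyeq0$, then $A$ has the same spectrum as the antisymmetric matrix
$2\sqrt\Pi\Theta\sqrt\Pi$. Hence (\ref{strip}) is automatic, $K\succcurlyeq0$, and one
can take $\eta=0$. For $\Pi\succ0$ and $\det\Theta\ne0$, the formulas (\ref{rand}) and
(\ref{gauss}) reduce to those of \cite[Theorems~4, 5]{V22}.

As an illustration, take one mode $X=(q,p)^\rT$, $[q,p]=i$, in the vacuum state, so
that $P=\frac12I$. For $Q=\theta(q^2+p^2)$ with $\theta>0$, we have
$K=2(\tanh\theta)I$. Every such weight is admissible and $\Xi=\re^\theta$, whereas the
spectral radius condition of \cite[Theorem~2]{VPJ18} requires $\sinh(2\theta)<2$. For
the indefinite form $Q=\theta(q^2-p^2)$,
\[
 \spec A=\{\pm\theta\},\qquad K=2\tan\theta\,\diag(1,-1).
\]
Hence $\Xi=1/\sqrt{\cos2\theta}$ for $|\theta|<\pi/4$, and $\Xi=+\infty$ otherwise. At
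$\theta=\pi/3$, only (\ref{ineq}) fails. At $\theta=\pi$, the matrix $2\Pi\tanc A$ is
zero, so that only (\ref{strip}) fails, and the right-hand side of (\ref{gauss})
equals $1$. Neither condition can therefore be omitted.

The theorem also gives the best possible sufficient condition in terms of bounds on
the eigenvalues of $P\Pi$ alone.

\begin{corollary}\label{cor}
Suppose the eigenvalues of $2P\Pi$ lie in $[-b,a]$, where $a,b>0$. Then the number
$\tau$ in Theorem~\ref{th:ray} satisfies
\begin{equation}\label{taub}
 \tau\ge\frac1{\sqrt{ab}}\arctan\sqrt{\frac ba},
\end{equation}
and $\Xi(t)<+\infty$ for $0\le t<\tau$ in every state from $\cS(P)$. For any $a,b>0$,
equality in (\ref{taub}) is attained by a one-mode vacuum state.
\end{corollary}

\begin{proof}
We may assume $P=I$ and $\tau<+\infty$. By (\ref{Ric}), on $[0,\tau]$,
\[
 \dot K(t)=2\Pi-2(\Theta K(t))^\rT\Pi\,\Theta K(t)\preccurlyeq aI+bK(t)^2 .
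\]
The largest eigenvalue $\kappa(t)$ of $K(t)$ is Lipschitz continuous. At its points of
differentiability, $\dot\kappa=v^\rT\dot Kv\le a+b\kappa^2$, where $v$ is a
corresponding unit eigenvector. Since $\kappa(0)=0$ and $\kappa(\tau)=1$, it follows
that $\tau\ge\int_0^1(a+bx^2)^{-1}\rd x$, which is (\ref{taub}). Finiteness follows
from Theorem~\ref{th:main}(a). For $Q=aq^2-bp^2$ in the vacuum state,
$\sqrt PK(t)\sqrt P=\frac{\tan(t\sqrt{ab})}{\sqrt{ab}}\diag(a,-b)$, which gives
equality.
\end{proof}

In particular, $\Pi$ is admissible whenever
\begin{equation}\label{quarter}
 2\|\sqrt P\Pi\sqrt P\|<\frac\pi4 .
\end{equation}
The constant $\pi/4$, which replaces the classical value $1$, cannot be increased.

\section{The strip condition as an uncertainty principle}\label{sec:strip}

The condition (\ref{strip}) does not involve the state. For nonsingular $\Theta$, we
now show that no sub-Gaussian state can evade it, and that it is the only obstruction
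common to all such states. The necessity part is related in spirit to Hardy's theorem
\cite{Har}; see \cite{CGM} for versions of that theorem for quadratic evolutions. The
sufficiency part uses norm minimization over a group orbit, a device due to Kempf and
Ness \cite{KN}.

We rely on two standard facts \cite{Fol}. For nonsingular $\Theta$, the Stone--von
Neumann theorem identifies the Weyl operators with a multiple of the Schr\"odinger
representation, so that every $P+i\Theta\succcurlyeq0$ is the quantum covariance matrix
of a Gaussian state. Also, a quadratic Hamiltonian acts on the variables by its
classical flow:
\begin{equation}\label{flow}
 \re^{isQ}\cW_u\re^{-isQ}=\cW_{\exp(2sA^\rT)u},\qquad s\in\mR,\quad u\in\mR^n .
\end{equation}

\begin{theorem}\label{th:strip}
Let $\det\Theta\ne0$, and let $\Pi$ be real and symmetric. The following are
equivalent:
\begin{enumerate}
\item[(i)] the strip condition (\ref{strip}) holds;
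\item[(ii)] the QEF is finite in some Gaussian state;
\item[(iii)] the QEF is finite in some sub-Gaussian state.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). A linear change of the variables $X$ acts on $A$ by similarity,
so we may assume $\Theta=J$, where $J^2=-I$. Call a real matrix $S$ symplectic if
$SJS^\rT=J$. Let $Z$ minimize the Frobenius norm over the closure of the orbit
$\{S^\rT KS:\ S\text{ symplectic}\}$. Since $JS^\rT KS=S^{-1}JKS$, the matrix $JZ$ has
the same spectrum as $JK=\tan A$. Write $Z=Z_1+Z_2$, where the symmetric matrices
$Z_1:=\frac12(Z-JZJ)$ and $Z_2:=\frac12(Z+JZJ)$ commute and anticommute with $J$,
respectively.

The symmetric matrix $H:=Z_1Z_2+Z_2Z_1$ anticommutes with $J$, so that $\re^{sH}$ is
symplectic for real $s$. Also, $H(Z_1^2+Z_2^2)$ anticommutes with $J$ and has zero
trace. The closure of the orbit is invariant, so minimality gives
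\[
 0=\frac{\rd}{\rd s}\Tr\big((\re^{sH}Z\re^{sH})^2\big)\Big|_{s=0}=4\Tr(HZ^2)=4\Tr(H^2).
\]
Hence $Z_1Z_2=-Z_2Z_1$. In particular, $Z_1^2$ commutes with $Z_2^2$, and $\ker Z_2$
is invariant under $Z_1$ and $J$. On this subspace, $JZ=JZ_1$ is antisymmetric. Its
eigenvalues there are purely imaginary and belong to $\tan\Sigma$, so their moduli are
less than $1$ by (\ref{slit}). Thus $Z_1^2\prec I$ on $\ker Z_2$. By simultaneous
diagonalization, $Z_1^2\prec I+(2\kappa-1)Z_2^2$ for all large $\kappa$, and so
\[
 (Z-\kappa Z_2)^2=Z_1^2+(\kappa-1)^2Z_2^2\prec I+\kappa^2Z_2^2 .
\]
Operator monotonicity of the square root now yields
\[
 Z\prec\kappa Z_2+\sqrt{I+\kappa^2Z_2^2}=\re^G,\qquad G:=\arsinh(\kappa Z_2).
\]
As the inequality is strict, $S^\rT KS\prec\re^G$ for some symplectic $S$. Being an
odd function of $Z_2$, the matrix $G$ anticommutes with $J$. Hence $R:=S\re^{-G/2}$ is
symplectic, and $R^\rT KR\prec I$. The matrix $P:=RR^\rT$ satisfies
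$P+iJ=R(I+iJ)R^\rT\succcurlyeq0$ and (\ref{ineq}), so (ii) follows from
Theorem~\ref{th:main}.

The implication (ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Since $A^\rT=-2\Pi\Theta$, the spectrum of $A$ is symmetric
about the origin. It suffices to show that $a<\pi/2$ whenever $A^\rT v=\lambda v$ with
$v\ne0$ and $a:=\Re\lambda>0$. Write $v=v_1+iv_2$ with real $v_1,v_2$. From
$A\Theta+\Theta A^\rT=0$ we get $2a\,v^\rT\Theta\overline v=0$, that is,
$v_1^\rT\Theta v_2=0$. By (\ref{CCR}), the self-adjoint operators $v_1^\rT X$ and
$v_2^\rT X$ commute strongly, and $Y:=v_1^\rT X+iv_2^\rT X$ is normal. Its kernel is
trivial, because $u^\rT X$ has no eigenvalues for real $u\ne0$ when $\det\Theta\ne0$.
By (\ref{flow}), $\re^{isQ}Y\re^{-isQ}=\re^{2s\lambda}Y$. The self-adjoint operator
$L:=\frac1{2a}\ln|Y|$ therefore satisfies
\[
 \re^{isQ}L\re^{-isQ}=L+s,\qquad s\in\mR .
\]
By the Stone--von Neumann theorem, $\fH$ is a direct sum of copies of $L^2(\mR)$, on
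each of which $L$ is multiplication by $x$ and $Q=-i\partial_x$.

Let $\rho$ be a sub-Gaussian state with $\Xi<+\infty$. The commuting variables
$v_1^\rT X$ and $v_2^\rT X$ have sub-Gaussian distributions, so
$\Eq\re^{c|Y|^2}<+\infty$ for some $c>0$. Take an eigenvector of $\rho$ with a positive
eigenvalue, and let $f\in L^2(\mR)$ be one of its nonzero components, with Fourier
transform $\widehat f$. Then
\begin{equation}\label{two}
 \int_\mR\re^k|\widehat f(k)|^2\rd k<+\infty,\qquad
 \int_\mR\exp(c\,\re^{4ax})|f(x)|^2\rd x<+\infty .
\end{equation}
Put $g(x):=\int_x^{x+1}f(y)\rd y$, so that
$\widehat g(k)=\widehat f(k)(\re^{ik}-1)/(ik)$ and $g\not\equiv0$. By (\ref{two}) and
the Cauchy--Schwarz inequality, $(1+\re^{k/2})\widehat g(k)$ is integrable, and
\begin{equation}\label{decay}
 |g(x)|\le C\exp\big(-\tfrac c2\re^{4ax}\big),\qquad x\in\mR .
\end{equation}
By Fourier inversion, $g$ extends to a bounded continuous function on the strip
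$-\frac12\le\Im z\le0$, holomorphic in its interior. For a bounded holomorphic
function which is not identically zero, the logarithm of the boundary modulus is
integrable with respect to harmonic measure (\cite[Theorem~17.17]{Rud}, after a
conformal map onto the disc). The harmonic measure of this strip at $-i/4$ has density
$1/\cosh(2\pi x)$ on the real line. Hence (\ref{decay}) implies
$\int_\mR\frac{\re^{4ax}}{\cosh(2\pi x)}\rd x<+\infty$, and so $a<\pi/2$.
\end{proof}

The strip condition amounts to more than the absence of poles of $\tan(tA)$ for
$0\le t\le1$. For two modes with $[q_j,p_k]=i\delta_{jk}$ and
\[
 Q=\alpha\sum_{k=1}^2(q_kp_k+p_kq_k)+2\beta(q_1p_2-q_2p_1),
\]
the eigenvalues of $A$ are $\pm\alpha\pm i\beta$. If $\beta\ne0$, then $\cos(tA)$ is
invertible for all real $t$. Nevertheless, when $|\alpha|\ge\pi/2$, the QEF is infinite
in every sub-Gaussian state.

\section{Infinitely many Gaussian quantum variables}\label{sec:inf}

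Let $X_1,X_2,\ldots$ be a sequence whose finite initial segments satisfy the Weyl CCRs
and are in a zero-mean Gaussian state, normalized so that
\begin{equation}\label{norm}
 \Eq(X_jX_k)=\delta_{jk}+i\theta_{jk}.
\end{equation}
This normalization can be reached by Gram--Schmidt orthogonalization with respect to
the real part of the covariance. Positivity of the quantum covariance makes
$\Theta:=(\theta_{jk})$ an antisymmetric contraction on the real space $\ell^2$. For a
real symmetric Hilbert--Schmidt operator $\Pi:=(\pi_{jk})$ on $\ell^2$, consider the
centred forms
\[
 Q_n:=\sum_{j,k=1}^n\pi_{jk}X_jX_k-\sum_{j=1}^n\pi_{jj}.
\]
The operators $A$, $K(t)$ and the interval $\cT$ are defined as before, with $P=I$.
Consider also the Fredholm determinant
\begin{equation}\label{Delta}
 \Delta(t):=\det\Big(\big(\cos(tA)-2t\Pi\sinc(tA)\big)\re^{2t\Pi}\Big).
\end{equation}
In the power series of the operator in (\ref{Delta}), the terms linear in $t$ cancel.
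Every other nonconstant term contains at least two Hilbert--Schmidt factors, each equal
to $A$ or $\Pi$. The sum of these terms converges in trace norm, uniformly when $|t|$
and the Hilbert--Schmidt norms of $A$ and $\Pi$ are bounded. By standard properties of
Fredholm determinants \cite[Chapter~3]{Sim}, the function $\Delta$ is entire, depends
continuously on $(A,\Pi)$ in the Hilbert--Schmidt norm, and vanishes exactly where the
operator in (\ref{Delta}) is not invertible.

\begin{theorem}\label{th:inf}
For a zero-mean Gaussian sequence satisfying (\ref{norm}) and a real symmetric
Hilbert--Schmidt weight $\Pi$, the distributions of $Q_n$ converge weakly to a
probability measure $D$. The QEF $\Xi:=\int_\mR\re^xD(\rd x)$ is finite if and only if
$\spec A\subset\Sigma$ and $K\prec I$. In that case, $\Xi=\Delta(1)^{-1/2}$.
\end{theorem}

\begin{proof}
If $\spec(tA)\subset\Sigma$, the operator in (\ref{Delta}) equals
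$(I-K(t))\cos(tA)\re^{2t\Pi}$, and its last two factors are invertible.
Theorem~\ref{th:ray}, whose proof covers compact operators, shows that $\cT$ is an
open interval and that $\Delta(\tau)=0$ if $\tau<+\infty$. On $\cT$, the function
$\Delta$ is real and nonzero, and hence positive since $\Delta(0)=1$.

Let $\Theta_n$ and $\Pi_n$ be the compressions of $\Theta$ and $\Pi$ to the first $n$
coordinates, and let $\Delta_n$ be the corresponding determinant (\ref{Delta}). Then
$\Pi_n\to\Pi$ and $2\Theta_n\Pi_n\to A$ in the Hilbert--Schmidt norm, so that
$\Delta_n(t)\to\Delta(t)$. For $2|t|\|\Pi\|<\pi/4$, all the weights $t\Pi_n$ are
admissible by (\ref{quarter}), and (\ref{gauss}) gives
$\Eq\re^{tQ_n}=\Delta_n(t)^{-1/2}$. These MGFs therefore converge to the finite limit
$\Delta(t)^{-1/2}$ in a neighbourhood of $0$. By the continuity theorem for MGFs
\cite{Cur}, the distributions converge weakly to a measure $D$ whose MGF equals
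$\Delta(t)^{-1/2}$ near $0$. Lemma~\ref{lem:lan} extends this equality to $\cT$.

If $\Pi$ is admissible, then $1\in\cT$, which gives the stated value of $\Xi$.
Otherwise, $\tau\le1$ and $\Delta(t)^{-1/2}\to+\infty$ as $t\uparrow\tau$, so that
$\Xi=+\infty$ by (\ref{mono}).
\end{proof}

If $\Pi$ is of trace class, the centring of $Q_n$ and the factor $\re^{2t\Pi}$ in
(\ref{Delta}) can be omitted together. This case arises from the cost
$\int_0^TX(t)^\rT R(t)X(t)\rd t$ of a zero-mean Gaussian quantum process with a
continuous covariance kernel and a bounded real symmetric weight $R$. Here the cost is
understood as the limit in distribution of its truncations in the eigenbasis of the
real covariance operator $\mathcal P$, and $\Pi=\sqrt{\mathcal P}R\sqrt{\mathcal P}$.
In contrast with the finite-horizon formula of \cite{VPJ21}, the weight may be
indefinite and the commutator operator may have a nontrivial kernel.

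\section{Conclusion}\label{sec:conc}

For an arbitrary real quadratic form of finitely many canonical variables, finiteness
of the QEF in a Gaussian state is decided by a spectral strip condition and a single
matrix inequality. Under these conditions, the QEF of every state with a
correspondingly dominated MGF is given by a complex Gaussian randomization. For
nonsingular CCRs, the strip is the exact limit of what sub-Gaussian states can achieve.
The algebraic part of the argument does not depend on the dimension, which gives the
same criterion for Hilbert--Schmidt weights and zero-mean Gaussian sequences. For an
individual non-Gaussian state, the pair of conditions is only asserted to be
sufficient.

\appendix

\section{An integral representation for the tangent}\label{app:tan}

The following lemma is an explicit form of the L\"owner representation for the function
$y\mapsto\tanh(r\artanh y)$.

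\begin{lemma}\label{lem:tan}
For $0<r<1$, the positive even function
\[
 m_r(s):=\frac1\pi\,\frac{\sin(\pi r)}{\cosh(2r\artanh s)+\cos(\pi r)},\qquad -1<s<1,
\]
satisfies
\begin{align}
 r\tanc(rz)&=\int_{-1}^1\frac{\tanc z}{1+is\tan z}\,m_r(s)\rd s,\qquad z\in\Sigma,
 \label{tanrep}\\
 \int_{-1}^1\frac{m_r(s)}{1-s^2}\,\rd s&=1 .\label{mass}
\end{align}
\end{lemma}

\begin{proof}
Using the principal logarithm, put
$h(\zeta):=\tanh\big(\frac r2\ln\frac{\zeta+1}{\zeta-1}\big)$ for
$\zeta\in\mC\setminus[-1,1]$. The argument of $\tanh$ has imaginary part of modulus
less than $\pi r/2<\pi/2$. Hence $h$ is holomorphic and bounded, and it vanishes at
infinity. Its boundary values on the cut are
$h(s\pm i0)=\tanh(r\artanh s\mp i\pi r/2)$. The identity
$\Im\tanh(x+iy)=\frac{\sin2y}{\cosh2x+\cos2y}$ shows that
$h(s+i0)-h(s-i0)=-2\pi i\,m_r(s)$. Shrinking the contour in Cauchy's formula onto the
cut gives
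\[
 h(\zeta)=\int_{-1}^1\frac{m_r(s)}{\zeta-s}\,\rd s .
\]
As $\zeta\downarrow1$, monotone convergence yields
$\int_{-1}^1\frac{m_r(s)}{1-s}\rd s=1$, which is (\ref{mass}) by evenness. For
$z\in\Sigma\setminus\{0\}$, the point $\zeta:=1/(i\tan z)$ lies off the cut by
(\ref{slit}), and $\frac{\zeta+1}{\zeta-1}=\re^{2iz}$. Thus $h(\zeta)=i\tan(rz)$.
Dividing by $iz$ and replacing $s$ by $-s$ gives (\ref{tanrep}), which extends to
$z=0$ by continuity.
\end{proof}

\section{Moment-generating functions of sub-Gaussian states}\label{app:mgf}

\begin{lemma}\label{lem:mgf}
Let $\rho\in\cS(P)$. Then $\Psi$ extends to an entire function with
$|\Psi(u+iv)|\le\Psi(u)$ for $u,v\in\mR^n$, so that $\Psi\in\fF$. All moments of $Q$
are finite, and $\Eq Q^k=(\cL^k\Psi)(0)$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let the quantum variables act by left multiplication on the Hilbert--Schmidt operators
on $\fH$. The state is then represented by the unit vector $\psi:=\sqrt\rho$. Inner
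products are linear in the second argument. From (\ref{sub}) and the inequality
$x^{2k}\le(2k)!\,k^{-k}\cosh(\sqrt k\,x)$, there is a constant $C$ such that
\[
 \|(u^\rT X)^k\psi\|^2=\Eq(u^\rT X)^{2k}\le(Ck)^k,
 \qquad u\in\mR^n,\quad|u|\le1,\quad k\ge1 .
\]
In a unitary representation of a Lie group, a vector is smooth if it lies in the
domains of all powers of each generator from a basis of the Lie algebra
\cite[Theorem~1.1]{Goo}. Hence $\psi$ is smooth. In particular, it lies in the domain
of every power of $Q$, so that all moments of $Q$ are finite.

The vector $(z^\rT X)^k\psi$ is a homogeneous polynomial in $z\in\mC^n$. By
polarization, its norm is at most $(2\re|z|)^k(Ck)^{k/2}$. Therefore,
$\psi(z):=\sum_{k\ge0}\frac1{k!}(z^\rT X)^k\psi$ is entire. By the spectral theorem,
$\psi(u)=\re^{u^\rT X}\psi$ and $\psi(iu)=\cW_u\psi$ for real $u$. Thus
$\Psi(z):=\langle\psi,\psi(z)\rangle$ is an entire extension of the MGF, with
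$\Psi(iv)=\Eq\cW_v$. For real $v$, both sides of
\[
 \langle\psi(\overline w),\cW_v\psi(w)\rangle=\Psi(2w+iv)
\]
are entire in $w$. They agree on $i\mR^n$, because (\ref{CCR}) gives
$\cW_u\cW_v\cW_u=\cW_{2u+v}$, and hence they agree everywhere. Taking $w=u/2$ real, we
obtain $|\Psi(u+iv)|\le\|\psi(u/2)\|^2=\Psi(u)$.

Finally, differentiating $\cW_v\cW_u=\re^{iu^\rT\Theta v}\cW_{v+u}$ at $u=0$ gives
$\cW_vX=(-i\partial_v+\Theta v)\cW_v$ on smooth vectors. Under the substitution
$z=iv$, the operator $-i\partial_v+\Theta v$ becomes $\partial-i\Theta z$. By
iteration, $\langle\psi,\cW_vQ^k\psi\rangle=(\cL^k\Psi)(iv)$. It remains to put $v=0$.
\end{proof}

\section{Analytic continuation of exponential moments}\label{app:lan}

We include a proof of the following form of the classical Pringsheim--Landau theorem
(see \cite[Chapter~II]{Wid}).

\begin{lemma}\label{lem:lan}
Let $D$ be a probability measure on $\mR$ with finite moments. Let $F$ be real analytic
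on an open interval $\cT\ni0$, with $F^{(k)}(0)=\int x^kD(\rd x)$ for all $k\ge0$. Then
$\int\re^{tx}D(\rd x)=F(t)<+\infty$ for all $t\in\cT$.
\end{lemma}

\begin{proof}
Put $M(t):=\int\re^{tx}D(\rd x)$. Suppose that
$F^{(k)}(t_0)=\int x^k\re^{t_0x}D(\rd x)$ for all $k$, and let $h>0$ be less than the
radius of convergence of the Taylor series of $F$ at $t_0$. Summing its even terms
gives $\int\cosh(hx)\re^{t_0x}D(\rd x)<+\infty$, so that $M(t_0\pm h)<+\infty$.

With $t_0=0$, this shows that $M$ is finite near $0$. Let $(t_-,t_+)$ be the interior
of the interval where $M$ is finite. There $M$ is analytic, and it has the same Taylor
series at $0$ as $F$. Hence $M=F$ on $\cT\cap(t_-,t_+)$. If $t_+\in\cT$, the radii of
convergence of $F$ are bounded away from zero near $t_+$. The first paragraph, applied
at $t_0<t_+$ close to $t_+$, then makes $M$ finite beyond $t_+$, a contradiction. The
same argument excludes $t_-\in\cT$.
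\end{proof}

\end{document}
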